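\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round,semicolon]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs,tcolorbox,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Err}{\mathcal E}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\cost}{cost}

\title{\bf One-Shot Coordinate Orders:\\ Nearly Tight Bounds for Derandomizing Coordinate Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Randomized coordinate descent halves the expected error of a convex quadratic in $n$ variables within $\mathcal O(n\kappa)$ updates, where $\kappa$ is the coordinate condition number. The cyclic order can be $n^2$ times slower, and so can its standard symmetrizations. We settle, up to logarithmic factors, how much of this gap can be closed by an order that is fixed in advance. A single list of $n^2$ random indices, drawn once and then repeated, attains the randomized convergence rate after its first pass, simultaneously on \emph{all} convex quadratics. No substantially shorter list has this property. With the best predetermined order and relaxation parameter, the worst-case number of updates needed to halve the error is $\widetilde\Theta(n\kappa+n^{3/2}\sqrt\kappa)$. Randomization therefore gives a polynomial advantage exactly when $\kappa$ is polynomially smaller than $n$. If the matrix is fixed before the draw, $\tO(n)$ reused indices suffice for every $\kappa$ and every accuracy. The same results hold for the Kaczmarz method. The upper bounds adapt the one-shot sampling principle of Tahmasebi and Weber, through a sampling inequality that is uniform over piecewise constant paths in Euclidean spaces of any dimension.
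\end{abstract}

\tableofcontents

\section{Introduction}

We study the convex quadratic problem
\begin{equation}
\min_{x\in\mathbb R^n}F(x)\coloneqq\tfrac12x^\top Ax-b^\top x,
\end{equation}
where $A$ is positive semidefinite with unit diagonal, its nonzero eigenvalues are at least $1/\kappa$, and $b$ lies in its range. Coordinate descent follows an \emph{order} $i_1,i_2,\ldots$ and performs
\begin{equation}
x_t=x_{t-1}-\omega\,(Ax_{t-1}-b)_{i_t}\,e_{i_t},
\label{eq:cd}
\end{equation}
with a relaxation parameter $\omega\in(0,1]$. The choice $\omega=1$ is exact line search, that is, the Gauss--Seidel update.

\paragraph{Streaming orders.}
If every index is a fresh uniform sample, then $\mathcal O(n\kappa)$ updates halve the expected error \citep{SV09,LL10}. The analysis takes one line because $i_t$ is independent of $x_{t-1}$.

\paragraph{Predetermined orders.}
The classical alternative is the cyclic order $1,\ldots,n,1,\ldots,n,\ldots$. \citet{SY21} proved that it can require $\Omega(n^3\kappa)$ updates. Their matrix is invariant under permutations, so shuffling the cycle once does not help. \citet{XXS21} asked whether symmetrized deterministic rules can approach the randomized rate, and found the same $n^2$ gap for the two standard ones. These results concern particular rules and leave the general problem open:
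\begin{tcolorbox}
\centering
\emph{Is there an order, chosen without seeing the problem, under which coordinate descent is as fast as its randomized version on every convex quadratic?}
\end{tcolorbox}

\paragraph{One-shot orders.}
Our approach comes from data augmentation. \citet{TW26} showed that a group transformation need not be resampled at each gradient step. They draw one sample and identify an event that depends on the sample alone and controls every function in every relevant Hilbert space. On that event the convergence proof is deterministic, so it does not matter that the iterates depend on the sample.

We apply this principle to coordinates: we draw $S=(i_1,\ldots,i_m)$ once and repeat it forever. A new difficulty appears. In augmentation, the whole sample is evaluated at one iterate. Here each index is evaluated at a different iterate, which may have moved so as to hide its residual from exactly that index. We therefore need a sampling inequality for moving vectors, together with a bound on how fast the iteration can move them.

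\paragraph{Main result.}
For almost all lists $S$ of length $n^2$, exact line search satisfies
\begin{equation}
F(x_t)-\min F\le\exp\Bigl(-\frac{t}{n\kappa\operatorname{polylog}n}\Bigr)\bigl(F(x_0)-\min F\bigr)
\qquad\text{for all }t\ge n^2,
\end{equation}
for every instance, including instances constructed after $S$ is known. The answer to the question is thus positive from $n^2$ updates onward. We also prove that it is negative on polynomially shorter horizons, for every order. Table~\ref{tab} lists the resulting complexities.

\begin{table}[t]
\centering\small
\caption{Worst-case number of updates that halve the error. The last four rows are proved here.}
\label{tab}
\begin{tabular}{llll}
\toprule
Order & $\omega$ & Guarantee & Updates\\
\midrule
Fresh random indices & $1$ & in expectation & $\mathcal O(n\kappa)$\\
Cyclic \citep{SY21} & $1$ & all matrices & $\Omega(n^3\kappa)$\\
Cyclic \citep{OZ15} & tuned & all matrices & $\tO(n^2\kappa)$\\
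\midrule
One-shot, $m=\tO(n)$ & $1$ & one fixed matrix & $\tO(n\kappa)$\\
One-shot, $m=n^2$ & $1$ & all matrices & $\tO(n\kappa+n^{5/3}\kappa^{1/3})$\\
One-shot, $m=n^2$ & tuned & all matrices & $\tO(n\kappa+n^{3/2}\kappa^{1/2})$\\
Any predetermined order & any in $(0,1]$ & all matrices & $\Omega(n\kappa+n^{3/2}\kappa^{1/2})$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Contributions}
\begin{itemize}
\item We prove that one periodic order attains the randomized rate on all convex quadratics, and that the shortest such period is $n^2$. Both statements hold up to logarithmic factors.
\item We show that the minimax halving time of predetermined orders is $\widetilde\Theta(n\kappa+n^{3/2}\sqrt\kappa)$ for every $\kappa\ge1$. The lower bound applies to arbitrary index sequences.
\item For a matrix fixed in advance, we show that $\tO(n)$ random indices can be reused forever. This number depends on neither $\kappa$ nor the accuracy.
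\end{itemize}

\subsection{Related Work}

The randomized rate is due to \citet{SV09} for the Kaczmarz method and to \citet{LL10} for coordinate descent. \citet{N12} treated general smooth convex objectives. The Gauss--Southwell rule achieves the same rate deterministically \citep{NSLFK15}, but it chooses each index by inspecting the whole gradient, so its order is not predetermined.

The closest lower bounds are those of \citet{SY21} and \citet{XXS21}. Their hard matrix is a rank-one perturbation of a multiple of the identity. Fresh random permutations remove the slowdown on that matrix \citep{LW19,GOVW20}, so it cannot be hard for all orders. Our hard instance is built from the order itself.

The closest upper bounds are those of \citet{OZ15,OZ17}. With a tuned relaxation parameter, their analysis of the cyclic order gives $\tO(n\kappa\|A\|)$ updates. They also study shuffling the cycle once, and show that a suitable matrix-dependent permutation removes the logarithmic factors. Since $\|A\|$ can be of order $n$, the worst-case bound remains $\tO(n^2\kappa)$. To our knowledge, no better bound was known for any predetermined order.

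From \citet{TW26} we take the one-shot scheme and the plan of the analysis. Their operator-norm estimate concerns one function at a time, and Proposition~\ref{prop:sampling} replaces it here. Appendix~\ref{app:related} credits the other tools.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$ and $\ell=\lceil\log_2n\rceil$. An interval is a set of consecutive integers. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. The letters $C$ and $c$ denote positive absolute constants that may change from line to line. The symbols $\tO$ and $\widetilde\Theta$ hide powers of $\log n$ only. All results assume $n\ge n_0$ for a sufficiently large absolute constant $n_0$.

\section{Problem Statement}

For $\kappa\ge1$, let $\mathcal A(n,\kappa)$ be the set of positive semidefinite $n\times n$ matrices with unit diagonal whose nonzero eigenvalues are at least $1/\kappa$. The unit diagonal is a normalization, since relaxed line search is unaffected by rescaling the variables. For a minimizer $x^\star$, define the error
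\begin{equation}
\Err(x)\coloneqq(x-x^\star)^\top A(x-x^\star)=2\bigl(F(x)-\min F\bigr).
\end{equation}
Let $T^\star(n,\kappa)$ be the least $T$ for which there are $(i_1,\ldots,i_T)\in[n]^T$ and $\omega\in(0,1]$ such that $\Err(x_T)\le\Err(x_0)/2$ for all $A\in\mathcal A(n,\kappa)$, all $b$ in the range of $A$, and all $x_0$. Our goals are to determine $T^\star$ and to find how short a periodic order can be.

We work with an equivalent geometric form. Put
\[
a_i=A^{1/2}e_i,\qquad y_t=A^{1/2}(x_t-x^\star),\qquad r_t=A^{1/2}y_t=Ax_t-b .
\]
The $a_i$ are unit vectors, $\sum_ia_ia_i^\top=A$, and $\Err(x_t)=\|y_t\|^2$. The update \eqref{eq:cd} becomes
\begin{equation}
y_t=y_{t-1}-\omega\beta_ta_{i_t},\qquad \beta_t\coloneqq\ip{a_{i_t}}{y_{t-1}}=(r_{t-1})_{i_t},
\label{eq:kacz}
\end{equation}
and we have
\begin{equation}
\|y_{t-1}\|^2-\|y_t\|^2=\omega(2-\omega)\beta_t^2\ge\omega\beta_t^2,
\qquad
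\|r_t\|^2\ge\|y_t\|^2/\kappa .
\label{eq:energy}
\end{equation}
Equation~\eqref{eq:kacz} is the error recursion of the Kaczmarz method for a consistent system with rows $a_i$. Conversely, take unit vectors $a_1,\ldots,a_n$ in any Euclidean space with $\sum_ia_ia_i^\top\succeq I/\kappa$. Their Gram matrix belongs to $\mathcal A(n,\kappa)$, and with $b=0$ the substitution $y=\sum_ix_ia_i$ turns \eqref{eq:cd} into \eqref{eq:kacz}.

\section{Main Results}

The upper bounds concern Algorithm~\ref{alg}. It uses randomness only in its first line.

\begin{algorithm}[h]
\caption{One-Shot Coordinate Descent}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE Starting point $x_0$, period $m$, relaxation parameter $\omega\in(0,1]$
\STATE Draw $S=(i_1,\ldots,i_m)$ uniformly from $[n]^m$, and extend it by $i_{t+m}=i_t$
\FOR{$t=1,2,\ldots$}
\STATE $x_t=x_{t-1}-\omega(Ax_{t-1}-b)_{i_t}e_{i_t}$
\ENDFOR
\end{algorithmic}
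\end{algorithm}

\subsection{Uniform sampling of moving vectors}

For an array $M\colon[m]\times[n]\to\mathbb R$, define its sampled seminorm and its uniformly averaged norm by
\begin{equation}
\|M\|_S^2\coloneqq\sum_{t=1}^mM(t,i_t)^2,
\qquad
\|M\|_U^2\coloneqq\frac1n\sum_{t=1}^m\sum_{i=1}^nM(t,i)^2 .
\end{equation}
For a fixed array, $\mathbb E\|M\|_S^2=\|M\|_U^2$. We need to compare the two for arrays that depend on $S$.

A \emph{family} is a tuple $(u_1,\ldots,u_n)$ of vectors of norm at most one in a Euclidean space of any dimension. An array is \emph{elementary} if there are a family, disjoint intervals $B\subseteq[m]$, and vectors $c_B$ such that
\begin{equation}
M(t,i)=\ip{u_i}{c_B}\quad\text{for }t\in B,
\end{equation}
and $M(t,i)=0$ when $t$ lies in none of the intervals. Before drawing $S$, fix a collection $\mathcal U$ of at most $n$ families that includes the standard basis of $\mathbb R^n$. An elementary array, with a given representation, has
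\begin{equation}
\cost(M)\coloneqq
\begin{cases}
\sum_B\|c_B\|^2,&\text{if its family belongs to }\mathcal U,\\[2pt]
\sum_B\|c_B\|^2+n\max_B\|c_B\|^2,&\text{otherwise.}
\end{cases}
\label{eq:cost}
\end{equation}
The extra term is the price of choosing the family after seeing the sample.

\begin{proposition}[Uniform sampling]
\label{prop:sampling}
Let $m\le n^2$. With probability at least $1-1/n$ over $S$, every sum $M$ of at most $2\ell$ elementary arrays of total cost $w$ satisfies
\begin{equation}
\|M\|_U^2\le C\|M\|_S^2+C\ell^5w
\qquad\text{and}\qquad
\|M\|_S^2\le C\|M\|_U^2+C\ell^5w .
\label{eq:sampling}
\end{equation}
\end{proposition}

\subsection{Convergence of one-shot coordinate descent}

Let $N\coloneqq3\ell^8n$, which is at most $n^2$ for $n\ge n_0$. We have not optimized the powers of $\ell$.

\begin{theorem}[One fixed matrix]
\label{thm:fixed}
Fix $A\in\mathcal A(n,\kappa)$ and run Algorithm~\ref{alg} with $m=N$. With probability at least $1-1/n$, for all $b$, $x_0$, $\omega\in(0,1]$ and $t\ge N$,
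\begin{equation}
\Err(x_t)\le\exp\Bigl(-\frac{c\,\omega t}{n\kappa\ell^{26}}\Bigr)\Err(x_0).
\end{equation}
\end{theorem}

\begin{theorem}[One order for all matrices]
\label{thm:universal}
Run Algorithm~\ref{alg} with $m=n^2$. With probability at least $1-1/n$, simultaneously for all $\kappa\ge1$, $A\in\mathcal A(n,\kappa)$, $b$, $x_0$, $\omega\in(0,1]$ and $t\ge N$,
\begin{equation}
\Err(x_t)\le\exp\Bigl(-\frac{c\,t}{n\kappa\ell^{42}}\min\Bigl\{\omega,\frac{t^2}{\omega n^4}\Bigr\}\Bigr)\Err(x_0).
\label{eq:universal}
\end{equation}
\end{theorem}

Any list in the event of Theorem~\ref{thm:universal} is a deterministic order that depends only on $n$. With $\omega=1$, it reaches relative error $\epsilon\le1/2$ within
\[
\tO\Bigl(n\kappa\log(1/\epsilon)+n^{5/3}\bigl(\kappa\log(1/\epsilon)\bigr)^{1/3}\Bigr)
\]
updates. The first term is the randomized bound, and it dominates once $\kappa\log(1/\epsilon)\ge n$.

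\subsection{Optimality}

\begin{theorem}[Lower bound for every order]
\label{thm:lower}
Let $\kappa\ge1$ and $\omega\in(0,1]$, and let any $S\in[n]^m$ be repeated periodically. There are $A\in\mathcal A(n,\kappa)$ and $x_0$ such that, with $b=0$, we have $\Err(x_0)=1$ and
\begin{equation}
\Err(x_t)\ge1-\frac{C\,t}{n\kappa}\min\Bigl\{1,\frac m{n^2}\Bigr\}
\qquad\text{for all }t\ge m .
\label{eq:lower}
\end{equation}
\end{theorem}

For large $\kappa$, an order of period $m\le n^2$ thus needs $\Omega(n\kappa\cdot n^2/m)$ updates to halve the error. The period in Theorem~\ref{thm:universal} is therefore optimal up to logarithmic factors. Taking $t=m$ covers orders that are not periodic, and yields the minimax complexity.

\begin{corollary}[Minimax complexity]
\label{cor:minimax}
For every $\kappa\ge1$,
\begin{equation}
c\bigl(n\kappa+n^{3/2}\sqrt\kappa\bigr)\le T^\star(n,\kappa)\le C\ell^{42}\bigl(n\kappa+n^{3/2}\sqrt\kappa\bigr).
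\end{equation}
The upper bound is attained by the order of Theorem~\ref{thm:universal} with $\omega=\min\{1,\sqrt{\kappa/n}\}$.
\end{corollary}

\section{Proof Sketch}

We describe the main steps here and give full proofs in Appendix~\ref{app:proofs}.

Consider the residual array $R(t,i)=(r_{t-1})_i$. By \eqref{eq:energy}, $\|R\|_S^2$ measures the progress actually made, while $\|R\|_U^2$ measures the progress that fresh indices would make from the same iterates. Suppose the method stalls on $q$ intervals, each of length $n\operatorname{polylog}n$. After normalizing the residual on each interval, $\|R\|_S$ is much smaller than $\|R\|_U$. We contradict Proposition~\ref{prop:sampling} by approximating $R$ with an array of small cost.

Split the spectrum of $A$ at $\Lambda=n/q$. The part of the residual below $\Lambda$ barely moves during a stall, so we freeze it once per interval. It can be written in the standard basis, and its cost is at most $q$.

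The part above $\Lambda$ moves faster, and we divide it into dyadic bands. A band with eigenvalues near $\lambda$ is frozen on blocks of length about $(n/\lambda)\operatorname{polylog}n$. There are many such blocks, but each is cheap, because in this band $\|y\|^2$ is about $\|r\|^2/\lambda$.

It remains to pay the term $n\max_B\|c_B\|^2$ in \eqref{eq:cost}. An energy estimate shows that the error above $\Lambda$ stays below $2/\Lambda$ throughout a stall, so this term is at most $2q$. This is what forces the choice $\Lambda=n/q$. When $A$ is fixed in advance the term is absent, and we can take $q=\Lambda=1$.

For the lower bound, we cut the order into $k=\mathcal O(m/n)$ blocks, each of which misses most indices. Each block receives one extra direction. A small displacement in that direction cancels the residual on nearly all indices of the block, and leaves it on the indices that the block misses. The method then makes progress only by shifting this displacement from one block to the next.

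\section{Conclusion}

On convex quadratics, one reusable sample can replace the fresh randomness of coordinate descent. For a given matrix, $\tO(n)$ indices suffice. To serve all matrices at once, $\widetilde\Theta(n^2)$ indices are necessary and sufficient, and the best predetermined order loses a factor $\widetilde\Theta(1+\sqrt{n/\kappa})$ in halving time against the randomized bound.

The results are asymptotic bounds on the number of updates, with large logarithmic exponents, and the universal order is not explicit. Our hard matrices are singular, which corresponds to overdetermined systems in the Kaczmarz form. We have not treated over-relaxation, varying relaxation parameters, or momentum. Finally, if $\omega=1$ is imposed and $\kappa\ll n$, a gap remains between the lower bound $n^{3/2}\kappa^{1/2}$ and the upper bound $n^{5/3}\kappa^{1/3}$.

\appendix

\section{Additional Related Work}
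\label{app:related}

\paragraph{Uniform sampling by covering.}
Comparing sampled and full norms through entrywise approximations at every scale is a standard method for restricted isometries \citep{RV08,B14,HR16}. Our two encodings are also classical in spirit. One is the perceptron argument for covering linear classes \citep{Z02}. The other stores inner products by random projection and rounding \citep{JL84,AK17}.

\paragraph{Deterministic estimates for projections.}
The logarithmic bound for triangular truncation goes back to \citet{KP70}. It is the main tool in the cyclic upper bounds of \citet{OZ15} and \citet{SY21}. Lemma~\ref{lem:comparison} is a variant of the potential arguments for online least squares with a fixed or moving comparator \citep{CLW96,HW01}.

\section{Proofs and Technical Background}
\label{app:proofs}

We first prove the sampling inequality, then the convergence theorems, and finally the lower bound. The constants $C$ do not depend on $n_0$, so terms of the form $C/\ell$ may be assumed small.

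\subsection{Short descriptions of elementary arrays}

We use one standard consequence of Bernstein's inequality \citep[Sections 2.7--2.8]{V18}. If $g_1,\ldots,g_k$ are independent standard Gaussian vectors, $\|u\|\le1$, $v$ is any vector, and $0<\xi\le1$, then
\begin{equation}
\mathbb P\Bigl(\Bigl|\frac1k\sum_{p=1}^k\ip{g_p}{u}\ip{g_p}{v}-\ip uv\Bigr|>\xi\|v\|\Bigr)\le2e^{-ck\xi^2}.
\label{eq:jl}
\end{equation}

\begin{lemma}[Encoding]
\label{lem:encoding}
Let $m\le n^2$ and $n^{-2}\le\delta\le1$. There is a rule for decoding binary strings into arrays, depending only on $n,m,\delta$ and $\mathcal U$, with the following property. Every elementary array of cost $w\le1$ is within $\delta$, entrywise, of the array decoded from some string of length at most $C(\ell+\ell^2w/\delta^2)$.
\end{lemma}

\begin{proof}
Replace the array by zero on each interval with $\|c_B\|\le\delta$. At most $w/\delta^2$ intervals remain. Their endpoints, and each of the counts used below, take $C\ell$ bits.

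Suppose the family belongs to $\mathcal U$, and record its name. For each remaining $B$, start from $v=0$. While some $i$ has $|\ip{u_i}{c_B-v}|>\delta$, add $\pm\delta u_i$ to $v$, with the sign of that inner product. Each step lowers $\|c_B-v\|^2$ by at least $2\delta^2-\delta^2$, so there are at most $\|c_B\|^2/\delta^2$ steps. Record their indices and signs. These determine the numbers $\ip{u_i}{v}$, which are the required approximations.

For an arbitrary family, let $k_B=\lceil C\ell\|c_B\|^2/\delta^2\rceil$ and draw one Gaussian sequence $g_1,g_2,\ldots$. Apply \eqref{eq:jl} with $\xi=\delta/(2\|c_B\|)$ and take a union bound over the at most $n^3$ pairs $(i,B)$. With probability at least $2/3$,
\[
\Bigl|\frac1{k_B}\sum_{p=1}^{k_B}\ip{g_p}{u_i}\ip{g_p}{c_B}-\ip{u_i}{c_B}\Bigr|\le\frac\delta2
\qquad\text{for all }i\text{ and }B .
\]
These averages involve $n\max_Bk_B+\sum_Bk_B\le C\ell w/\delta^2$ inner products with Gaussian vectors. Each has variance at most one, and there are at most $C\ell n^4$ of them. With probability at least $2/3$, all lie in $[-n,n]$. Fix an outcome with both properties, and record these inner products rounded to multiples of $n^{-4}$, using $C\ell$ bits for each. Rounding changes each average by at most $3n^{-3}\le\delta/2$. The decoder needs only the recorded numbers.
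\end{proof}

\subsection{Proof of the uniform sampling inequality}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
By homogeneity we may assume $w=1$. Then every entry of $M$ has absolute value at most $2\ell$. Let $\theta$ range over the powers of two in $[1/n,2\ell]$; there are at most $C\ell$ of them.

For each $\theta$, apply Lemma~\ref{lem:encoding} to every summand with $\delta=\theta/(8\ell)$. This gives an array $M'$ within $\theta/4$ of $M$, entrywise. The pair $(\theta,M')$ is described by a single string $\sigma$, which we pad so that
\[
\ell\le|\sigma|\le C\ell^4/\theta^2 .
\]
Through a rule fixed before $S$ is drawn, $\sigma$ determines the set $Z_\sigma=\{(t,i):|M'(t,i)|\ge3\theta/4\}$. It satisfies
\begin{equation}
\{|M|\ge\theta\}\subseteq Z_\sigma\subseteq\{|M|\ge\theta/2\}.
\label{eq:sandwich}
\end{equation}

For $Z\subseteq[m]\times[n]$, let $H(Z)=|\{t:(t,i_t)\in Z\}|$ and $\bar H(Z)=|Z|/n$. For fixed $Z$, the variable $H(Z)$ is a sum of independent indicators with mean $\bar H(Z)$. Hence $\mathbb Ee^{H(Z)}\le e^{2\bar H(Z)}$ and $\mathbb Ee^{-H(Z)}\le e^{-\bar H(Z)/2}$. By Markov's inequality,
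\begin{equation}
\tfrac12\bar H(Z_\sigma)-2|\sigma|\le H(Z_\sigma)\le2\bar H(Z_\sigma)+2|\sigma|
\label{eq:event}
\end{equation}
fails with probability at most $2e^{-2|\sigma|}$. Since $\sum_{k\ge\ell}2^{k+1}e^{-2k}\le1/n$, with probability at least $1-1/n$ it holds for all valid strings of length at least $\ell$. This event depends only on $S$ and $\mathcal U$.

On this event, \eqref{eq:sandwich} and \eqref{eq:event} give
\[
\theta^2\bar H(\{|M|\ge\theta\})\le2\theta^2H(\{|M|\ge\theta/2\})+C\ell^4,
\]
and the same inequality with $H$ and $\bar H$ exchanged. Now sum over $\theta$. An entry $z$ with $|z|\ge2/n$ receives weight $\sum_{\theta\le|z|}\theta^2\ge z^2/4$ on the left. Every entry $z$ receives weight $\sum_{\theta\le2|z|}\theta^2\le16z^2/3$ on the right. Entries smaller than $2/n$ contribute at most $4m/n^2\le4$ to either squared norm. This proves \eqref{eq:sampling}.
\end{proof}

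\subsection{Freezing a spectral component}

Write $\alpha_t=\omega\beta_t$, and let $\|\alpha\|_B^2=\sum_{t\in B}\alpha_t^2$.

\begin{lemma}[Freezing]
\label{lem:freeze}
Let $m\le n^2$, and let $y_s,\ldots,y_{s'}$ follow \eqref{eq:kacz} on $B=\{s+1,\ldots,s'\}\subseteq[m]$. Let $\Pi$ be a spectral projection of $A$ with $\|\Pi A\|\le\lambda$, and put $u_i=\Pi a_i$. Suppose that
\[
\Bigl\|\sum_{t\in B}u_{i_t}u_{i_t}^\top\Bigr\|\le D
\qquad\text{and}\qquad
\frac{|B|\lambda}{n}\le D .
\]
Let $E(t,i)=\ip{u_i}{y_{t-1}-y_s}$ for $t\in B$, and $E(t,i)=0$ otherwise. Then $\|E\|_U$ and $\|E\|_S$ are both at most $2\ell D\|\alpha\|_B$.
\end{lemma}

\begin{proof}
We have $\Pi(y_{t-1}-y_s)=-\sum_{s<p<t}\alpha_pu_{i_p}$, and this vector has squared norm at most $D\|\alpha\|_B^2$. Since $\sum_iu_iu_i^\top=\Pi A\preceq\lambda I$, we obtain $\|E\|_U^2\le(|B|\lambda/n)D\|\alpha\|_B^2\le D^2\|\alpha\|_B^2$.

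The Gram matrix $G$ of $(u_{i_t})_{t\in B}$ has norm at most $D$. Up to sign, the vector $(E(t,i_t))_{t\in B}$ is the strictly lower triangular part of $G$ applied to $(\alpha_t)_{t\in B}$. Pad $G$ with zeros to order $2^{2\ell}$. Its strictly lower triangular part is a sum of $2\ell$ matrices, the $k$th consisting of the lower left quarters of the diagonal blocks of order $2^k$. Each of these consists of submatrices of $G$ on disjoint rows and columns, so it has norm at most $D$.
\end{proof}

\subsection{The method cannot stall on many intervals}

Let $L=\ell^7$. A \emph{normalized run} on $I=\{s+1,\ldots,s'\}\subseteq[m]$ is a sequence $y_s,\ldots,y_{s'}$ that follows \eqref{eq:kacz} and satisfies
\[
Ln\le|I|\le2Ln,\qquad \|r_s\|=1,\qquad \|r_t\|\ge\tfrac12\quad\text{for }s\le t\le s'.
\]
Given $\Lambda\ge1$, let $\Pi_0$ be the spectral projection of $A$ for $[0,\Lambda]$. For $1\le j\le\ell$, let $\lambda_j=2^j\Lambda$ and let $\Pi_j$ be the spectral projection for $(\lambda_j/2,\lambda_j]$. These projections sum to the identity because $\|A\|\le n$.

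\begin{lemma}[Few stalls]
\label{lem:stall}
Let $m\le n^2$ and assume the event of Proposition~\ref{prop:sampling}. Suppose that either
\begin{enumerate}
\item[(a)] $1\le q\le n$ and $\Lambda=n/q$, or
\item[(b)] $q=\Lambda=1$ and $(\Pi_ja_i)_{i\in[n]}\in\mathcal U$ for all $1\le j\le\ell$.
\end{enumerate}
Among any $q$ normalized runs on disjoint intervals, with the same $A$ and $\omega$, at least one has
\begin{equation}
\sum_{t\in I}\beta_t^2>\eta\coloneqq\ell^{-18}\min\{1,(\omega\Lambda)^{-2}\}.
\label{eq:eta}
\end{equation}
\end{lemma}

\begin{proof}
Suppose not. Then each of the $q$ intervals satisfies
\begin{equation}
\sum_{t\in I}\beta_t^2\le1,\qquad\|\alpha\|_I\le\ell^{-9}/\Lambda .
\label{eq:small}
\end{equation}
For $t$ in one of the intervals, use the run on that interval to define
\[
R_j(t,i)=\ip{\Pi_ja_i}{y_{t-1}}=(\Pi_jr_{t-1})_i .
\]
Set $R_j=0$ at all other times, and let $R=\sum_{j=0}^\ell R_j$. Then
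\begin{equation}
\|R\|_S^2\le q,\qquad\|R\|_U^2\ge qL/4 .
\label{eq:R}
\end{equation}
We approximate each $R_j$ by an elementary array $M_j$.

\emph{Step 1: the low eigenvalues.}
The indicator of $I\times\{i\}$ is elementary for the standard basis and has cost one. By \eqref{eq:sampling}, every index $i$ occurs at most $C(2L+\ell^5)\le CL$ times in $I$. Therefore
\[
\Bigl\|\sum_{t\in I}(\Pi_0a_{i_t})(\Pi_0a_{i_t})^\top\Bigr\|\le CL\|\Pi_0A\|\le CL\Lambda .
\]
On $I=\{s+1,\ldots,s'\}$, define $M_0(t,i)=(\Pi_0r_s)_i$. Taken over all the intervals, $M_0$ is elementary for the standard basis, and $\cost(M_0)\le q$. Apply Lemma~\ref{lem:freeze} with $D=CL\Lambda$ and use \eqref{eq:small}. On each interval, both norms of $R_0-M_0$ are at most $C\ell L\Lambda\cdot\ell^{-9}/\Lambda=C/\ell$. The bound on multiplicities also gives $\sum_{t\in I}M_0(t,i_t)^2\le CL$, and hence
\begin{equation}
\sum_{t\in I}R_0(t,i_t)^2\le CL .
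\label{eq:low}
\end{equation}

\emph{Step 2: the error in the high eigenvalues stays small.}
Within a run, let $z_t=y_t-\Pi_0y_t$. Initially $\|z_s\|^2\le\|r_s\|^2/\Lambda=1/\Lambda$. Since $\ip{a_{i_t}}{z_{t-1}}=\beta_t-R_0(t,i_t)$ and $\alpha_t^2\le2\alpha_t\beta_t$,
\[
\|z_t\|^2-\|z_{t-1}\|^2\le-2\alpha_t\bigl(\beta_t-R_0(t,i_t)\bigr)+\alpha_t^2\le2\alpha_tR_0(t,i_t).
\]
Sum this inequality and use Cauchy--Schwarz, \eqref{eq:small} and \eqref{eq:low}. Throughout the run,
\begin{equation}
\|z_t\|^2\le\frac1\Lambda+\frac{C\sqrt L}{\ell^9\Lambda}\le\frac2\Lambda .
\label{eq:high}
\end{equation}

\emph{Step 3: freezing a high band.}
Fix $j\ge1$ with $\Pi_j\ne0$, so that $\lambda_j<2n$. (If $\Pi_j=0$, put $M_j=0$.) Let $u_i=\Pi_ja_i$ and $K=\ell^6$. Divide each interval into consecutive blocks, ending a block $B$ as soon as
\[
\text{(i)}\ \ \frac{|B|\lambda_j}{n}\ge K,
\qquad\text{or}\qquad
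\text{(ii)}\ \ \Bigl\|\sum_{t\in B}u_{i_t}u_{i_t}^\top\Bigr\|\ge K,
\]
or the interval ends. One step raises either quantity by at most $2$, so both are at most $2K$ on every block.

For a block $B$ with first element $p+1$, put $c_B=\Pi_jy_p$ and $M_j(t,i)=\ip{u_i}{c_B}$ for $t\in B$. Apply Lemma~\ref{lem:freeze} with $D=2K$ and sum the squares over all blocks. By \eqref{eq:small}, both norms of $R_j-M_j$ are at most $4\ell K\ell^{-9}\sqrt q=4\sqrt q/\ell^2$. Together with Step 1, the sum $M=\sum_{j=0}^\ell M_j$ therefore satisfies
\begin{equation}
\|R-M\|_S\le\sqrt q,\qquad\|R-M\|_U\le\sqrt q .
\label{eq:approx}
\end{equation}

\emph{Step 4: the cost of a high band.}
Let $W=\sum_B\|c_B\|^2$. By \eqref{eq:high}, $\|c_B\|^2\le2/\Lambda$ for every block. The extra term in \eqref{eq:cost} is thus at most $2n/\Lambda=2q$ in case (a), and it is absent in case (b). In both cases $\cost(M_j)\le W+2q$. Since the eigenvalues in the band exceed $\lambda_j/2$,
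\begin{equation}
\sum_B\frac{|B|\lambda_j}{n}\|c_B\|^2\le2\sum_B\frac{|B|}{n}c_B^\top Ac_B=2\|M_j\|_U^2 .
\label{eq:band}
\end{equation}
So the blocks satisfying (i) contribute at most $2\|M_j\|_U^2/K$ to $W$. There are at most $q$ blocks satisfying neither (i) nor (ii), and they contribute at most $2q$.

Let $W'$ be the contribution of the blocks satisfying (ii). For each of them, choose a top eigenvector $c_B'$ of $\sum_{t\in B}u_{i_t}u_{i_t}^\top$, scaled so that $\|c_B'\|=\|c_B\|$. These blocks and vectors, with the family $(u_i)$, define an elementary array $M'$ of cost at most $W+2q$. By (ii), $\|M'\|_S^2\ge KW'$. By $\sum_iu_iu_i^\top\preceq\lambda_jI$ and \eqref{eq:band}, $\|M'\|_U^2\le2\|M_j\|_U^2$. The second inequality of \eqref{eq:sampling} now gives
\[
KW'\le C\|M_j\|_U^2+C\ell^5(W+2q).
\]
Adding the three contributions yields $W\le C\|M_j\|_U^2/K+(C/\ell)W+Cq$. Absorbing the middle term,
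\begin{equation}
\cost(M_j)\le C\bigl(\ell^{-6}\|M_j\|_U^2+q\bigr).
\end{equation}

\emph{Step 5: the contradiction.}
Every row $M_j(t,\cdot)$ lies in the range of $\Pi_j$, so $\|M\|_U^2=\sum_j\|M_j\|_U^2$. Thus $M$ is a sum of at most $\ell+1$ elementary arrays with total cost at most $C(\ell^{-6}\|M\|_U^2+\ell q)$. By \eqref{eq:R} and \eqref{eq:approx}, $\|M\|_S^2\le4q$. The first inequality of \eqref{eq:sampling} gives
\[
\|M\|_U^2\le Cq+\frac C\ell\|M\|_U^2+C\ell^6q .
\]
Hence $\|M\|_U^2\le C\ell^6q$, and \eqref{eq:approx} gives $\|R\|_U^2\le C\ell^6q$. This contradicts the bound $\|R\|_U^2\ge\ell^7q/4$ in \eqref{eq:R}.
\end{proof}

\subsection{Proofs of the convergence theorems}

The error never increases, and there is nothing to prove once it vanishes. We therefore assume that it is positive up to the time considered. Divide time into \emph{stages} of $N=3\ell Ln$ updates. For $\eta\le1$, call a stage \emph{$\eta$-slow} if
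\[
\sum_{t\in\text{stage}}\beta_t^2\le\frac\eta\kappa\,\Err_{\mathrm{end}},
\]
where $\Err_{\mathrm{end}}$ is the error at the end of the stage. By \eqref{eq:energy}, a stage that is not $\eta$-slow multiplies the error by at most
\begin{equation}
(1+\omega\eta/\kappa)^{-1}\le e^{-\omega\eta/(2\kappa)} .
\label{eq:fast}
\end{equation}

\begin{lemma}[Slow stages contain stalls]
\label{lem:stage}
An $\eta$-slow stage contains an interval $I$ on which a multiple of the trajectory is a normalized run with $\sum_{t\in I}\beta_t^2\le\eta$.
\end{lemma}

\begin{proof}
Let the stage begin at the iterate $y_{t_0}$, and let $\rho=\min_{t_0\le t\le t_0+N}\|r_t\|$. By \eqref{eq:energy}, $\rho^2\ge\Err_{\mathrm{end}}/\kappa>0$, so the stage has $\sum_t\beta_t^2\le\eta\rho^2$. The entries of $A$ lie in $[-1,1]$, which gives $\|r_t-r_{t-1}\|\le\sqrt n\,|\beta_t|$. By Cauchy--Schwarz, every residual in the stage has norm at most $(1+\sqrt{nN})\rho\le n^2\rho$.

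For $1\le k\le3\ell$, let $\rho_k$ be the minimum of $\|r_t\|$ over $t_0+(k-1)Ln\le t\le t_0+kLn$. Some $k<3\ell$ has $\rho_{k+1}\ge\rho_k/2$, since otherwise $\rho_1>2^{3\ell-1}\rho>n^2\rho$. Let $s$ be a time attaining $\rho_k$, and let $I=\{s+1,\ldots,t_0+(k+1)Ln\}$. Dividing the trajectory by $\rho_k\ge\rho$ gives the required run.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Let $\Lambda=1$, and let $\mathcal U$ consist of the standard basis and the families $(\Pi_ja_i)_i$ for $1\le j\le\ell$. This is allowed because $A$ is fixed before $S$. Assume the event of Proposition~\ref{prop:sampling}. Each pass through $S$ is one stage. By Lemma~\ref{lem:stage} and case (b) of Lemma~\ref{lem:stall}, no pass is $\ell^{-18}$-slow, whatever its starting point. By time $t\ge N$, at least $t/(2N)$ passes are complete, and \eqref{eq:fast} gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
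Let $\mathcal U$ contain only the standard basis. The event of Proposition~\ref{prop:sampling} then refers to no instance, and we assume that it holds.

First let $N\le t\le n^2$. Put $s=\lfloor t/N\rfloor$, $q=\lceil s/2\rceil\le n$, and $\Lambda=n/q$, and take $\eta$ from \eqref{eq:eta}. By Lemma~\ref{lem:stage} and case (a) of Lemma~\ref{lem:stall}, at most $q-1$ of the first $s$ stages are $\eta$-slow. At least $s-q+1\ge q$ of them are not, so \eqref{eq:fast} gives
\[
\Err(x_t)\le e^{-q\omega\eta/(2\kappa)}\Err(x_0).
\]
Since $q\ge t/(12\ell^8n)$, we have $\Lambda\le12\ell^8n^2/t$, and therefore
\[
q\omega\eta\ge\frac{c\,t}{n\ell^{42}}\min\Bigl\{\omega,\frac{t^2}{\omega n^4}\Bigr\}.
\]
This proves \eqref{eq:universal} for $t\le n^2$.

For $t\ge n^2$, the minimum in \eqref{eq:universal} equals $\omega$. The bound for $t=n^2$ holds from every starting point. Applying it to each of the at least $t/(2n^2)$ complete passes finishes the proof.
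\end{proof}

\subsection{Proof of the lower bound}

The next lemma bounds the progress of the method by the cost of any path that uses the same directions in the same order.

\begin{lemma}[Comparison path]
\label{lem:comparison}
Let $y_t$ follow \eqref{eq:kacz}. Let $p_0$ be arbitrary, let $p_t=p_{t-1}-g_ta_{i_t}$ for any real numbers $g_t$, and put $\gamma_t=\ip{a_{i_t}}{p_{t-1}}$. Then
\begin{equation}
\|y_0\|^2-\|y_T\|^2\le2\|y_0-p_0\|^2+12\sum_{t=1}^T\Bigl(\omega\gamma_t^2+\frac{g_t^2}\omega\Bigr).
\end{equation}
\end{lemma}

\begin{proof}
Dropping the subscript $t$ from the scalars,
\begin{align*}
\|y_t-p_t\|^2-\|y_{t-1}-p_{t-1}\|^2
&=-2(\omega\beta-g)(\beta-\gamma)+(\omega\beta-g)^2\\
&=-\omega(2-\omega)\beta^2+2\omega\beta\gamma+2(1-\omega)g\beta-2g\gamma+g^2 .
\end{align*}
Use $2\omega|\beta\gamma|\le\omega\beta^2/4+4\omega\gamma^2$, $2|g\beta|\le\omega\beta^2/4+4g^2/\omega$, and $2|g\gamma|\le\omega\gamma^2+g^2/\omega$. The increment is then at most $-\frac12\omega(2-\omega)\beta^2+6(\omega\gamma^2+g^2/\omega)$. Sum over $t$ and apply \eqref{eq:energy}.
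\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
If some index $i$ is missing from $S$, take $A=I$ and $x_0=e_i$. The error then stays equal to one. So assume that every index occurs, and in particular $m\ge n$. We specify instances in the form \eqref{eq:kacz}.

\emph{Case 1: $\omega\le2000m/n^2$.}
Let $\sigma^2=1/(\kappa n)$ and
\[
a_i=\bigl(\sigma,\ \sqrt{1-\sigma^2}\cos(2\pi i/n),\ \sqrt{1-\sigma^2}\sin(2\pi i/n)\bigr),\qquad y_0=(1,0,0).
\]
The matrix $\sum_ia_ia_i^\top$ is diagonal with smallest diagonal entry $1/\kappa$. Lemma~\ref{lem:comparison} with the constant path $p_t=y_0$ gives $1-\Err(x_t)\le12\omega t/(\kappa n)$. This proves \eqref{eq:lower}, because $\omega\le2000\min\{1,m/n^2\}$.

\emph{Case 2: $\omega>2000m/n^2$.}
Let $h=\lfloor n/16\rfloor\ge n/17$. Read $S$ from the left, and close a block as soon as it contains $h$ distinct indices. Append any remainder to the last block. Let $S_1,\ldots,S_k$ be the index sets of the blocks. Then $h\le|S_j|\le2h$ and $8\le k\le17m/n$. Block numbers are read modulo $k$. Let $T_j$ be the total length of blocks $j-1$, $j$ and $j+1$, so that $\sum_jT_j=3m$.

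\emph{Special indices.}
Let $d=\lceil1/\omega\rceil$. For each $j$ we select the following indices, all distinct:
\begin{itemize}
\item $d$ \emph{drivers} in $S_j$, each occurring at most $2T_j/h$ times in blocks $j-1,j,j+1$;
\item one \emph{anchor} outside $S_{j-1}\cup S_j$.
\end{itemize}
If the number of unselected indices is odd, we add a second anchor for $j=1$. The total number selected is at most
\[
k(d+1)+1\le\frac{52m}{n\omega}<\frac n{34}\le\frac h2 .
\]
For each $j$, more than $h/2$ members of $S_j$ qualify as drivers, and at least $3n/4$ indices qualify as anchors. A greedy selection therefore succeeds.

Let $V$ be the set of unselected indices. Its size is even and at least $n/2$, while $|S_{j-1}\cup S_j|\le n/4$. Hence for each $j$ there are signs $s_j(i)\in\{\pm1\}$, $i\in V$, with
\[
\sum_{i\in V}s_j(i)=0,\qquad s_j(i)=1\quad\text{for }i\in V\cap(S_{j-1}\cup S_j).
\]

\emph{The instance.}
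Let $v_*,v_1,\ldots,v_k$ be an orthonormal basis of $\mathbb R^{k+1}$, and let $\sigma^2=1/(\kappa|V|)$. Take $y_0=v_*$ and the unit vectors
\[
a_i=
\begin{cases}
\sigma v_*+\sqrt{(1-\sigma^2)/k}\,\sum_{j}s_j(i)v_j,& i\in V,\\
(v_{j+1}-v_j)/\sqrt2,& i\text{ a driver for }j,\\
v_j,& i\text{ an anchor for }j .
\end{cases}
\]
Because the signs are balanced, $v_*$ is an eigenvector of $\sum_ia_ia_i^\top$ with eigenvalue $|V|\sigma^2=1/\kappa$. On the orthogonal complement of $v_*$, the anchors alone contribute at least the identity. The Gram matrix therefore belongs to $\mathcal A(n,\kappa)$, and the initial error is one.

\emph{The comparison path.}
Let $\tau=\sigma\sqrt{k/(1-\sigma^2)}$, so that $\tau^2\le Cm/(\kappa n^2)$. Start at $p_0=v_*-\tau v_1$. In every pass, set $g_t=\sqrt2\,\tau/d$ at the first occurrence within block $j$ of each driver for $j$, and set $g_t=0$ at all other times. Each nonzero step adds $-(\tau/d)(v_{j+1}-v_j)$ to the path. During block $j$, the path thus moves from $v_*-\tau v_j$ to $v_*-\tau v_{j+1}$ through points
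\[
v_*-\tau\bigl((1-\vartheta)v_j+\vartheta v_{j+1}\bigr),\qquad 0\le\vartheta\le1 .
\]

Consider a time $t$ in block $j$. If $i_t\in V$, then $s_j(i_t)=s_{j+1}(i_t)=1$, and so
\[
\gamma_t=\sigma-\tau\sqrt{(1-\sigma^2)/k}=0 .
\]
If $i_t$ is an anchor, then it is an anchor for neither $j$ nor $j+1$, so again $\gamma_t=0$. Finally, if $i_t$ is a driver for $j'$, then $|\gamma_t|\le\tau$, and $\gamma_t=0$ unless $j\in\{j'-1,j',j'+1\}$. Since $1\le\omega d\le2$, one pass contributes
\[
\sum_t\Bigl(\omega\gamma_t^2+\frac{g_t^2}\omega\Bigr)
\le\omega\tau^2\sum_{j}\frac{2dT_j}{h}+\frac{2k\tau^2}{\omega d}
\le C\tau^2\frac mn\le\frac{Cm^2}{\kappa n^3}.
\]
The term $\|y_0-p_0\|^2=\tau^2$ obeys the same bound. The first $t\ge m$ updates lie within at most $2t/m$ passes, so Lemma~\ref{lem:comparison} gives $1-\Err(x_t)\le Ctm/(\kappa n^3)$. Since $m<n^2$ in this case, this is \eqref{eq:lower}.
\end{proof}

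\subsection{Proof of the minimax bound}

\begin{proof}[Proof of Corollary~\ref{cor:minimax}]
Suppose that some order and some $\omega$ halve the error of every instance in $T$ updates. Theorem~\ref{thm:lower} with $m=t=T$ gives both $T\ge cn\kappa$ and $T^2\ge cn^3\kappa$. This is the lower bound.

For the upper bound, fix a list in the event of Theorem~\ref{thm:universal}. Take $\omega=\min\{1,\sqrt{\kappa/n}\}$, so that $n\kappa/\omega=\max\{n\kappa,n^{3/2}\sqrt\kappa\}$, and let $t=\lceil C\ell^{42}n\kappa/\omega\rceil$. Then $t\ge N$ and $t\ge\omega n^2$, so the minimum in \eqref{eq:universal} equals $\omega$. For a large enough $C$, that bound gives $\Err(x_t)\le\Err(x_0)/2$ on every instance.
\end{proof}

\end{document}
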